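# The Exact Approximation Threshold for Markov Population Games with Potential Stage Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov population game has potential stage rewards but flow-dependent transitions, its Beckmann-type program generally yields only approximate equilibria. Liu, Zhang and Yao bounded the error a priori in terms of the horizon $T$, the discount factor $\gamma$, the Dobrushin coefficient $\theta$ and a kernel sensitivity $\eta=|\mathcal S|L_P$. We determine how far any algorithm can improve on this guarantee, for fixed parameters, polynomially bounded second derivatives, and error measured against all actions.

With $\eta$ read as the $\ell_1$ sensitivity of the kernel, which is all that their proof uses, there is an explicit threshold $\varepsilon^*$. Above it, local search on a stage-weighted Beckmann objective takes polynomial time. Below it, the problem is PPAD-hard and needs exponentially many queries, even with two actions and a concave stage potential. The threshold equals the a priori bound if and only if $(\theta+\eta)^{T-1}\le2\theta^{T-1}$. The same criterion decides whether the bound is optimal under the original condition $|\mathcal S|L_P\le\eta$. For that narrower class, when the criterion fails, we locate the threshold within a factor of three.

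## 1 Introduction

Traffic assignment is tractable largely because its equilibria solve an optimization problem (Beckmann et al., 1956). This link can break when congestion changes where travelers end up as well as what they pay, as in ride-hailing and parking search.

Liu, Zhang and Yao (2026) quantify the loss for finite-horizon Markov population games whose stage rewards are the gradient of a potential. They maximize the discounted sum of stage potentials, which we call the Beckmann objective. Their Proposition 2 states that, at a KKT point and for rewards of unit span, the Q-values of two active actions differ by at most

$$
\varepsilon_{\rm pri}=\min\Big\{\sum_{k=0}^{T-1}(\gamma\theta)^k,\ \sum_{k=1}^{T-1}\gamma^k\big[(\theta+\eta)^k-\theta^k\big]\Big\},\qquad \eta=|\mathcal S|L_P,
$$

where $L_P$ bounds the partial derivatives of the kernel. This bound is far above the errors in their experiments. One might therefore expect a sharper analysis, another objective or another algorithm to give a much better guarantee.

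We show that, in the worst case, this is impossible when the coupling is weak:

$$
(\theta+\eta)^{T-1}\le 2\theta^{T-1}. \tag{1}
$$

For fixed parameters satisfying (1) and smooth games, every error above $\varepsilon_{\rm pri}$ is attainable in polynomial time. Every error below it is PPAD-hard and requires exponentially many queries. Here an active action is compared with all available actions. When (1) fails, weighting the stages of the objective strictly improves the guarantee.

If $\eta$ bounds the $\ell_1$ sensitivity of the kernel, the best weighting gives the exact threshold for every parameter choice. The proof turns a linear programming certificate that no weights succeed into a family of hard games.

Under the narrower condition $|\mathcal S|L_P\le\eta$, a second construction is needed. It embeds an arbitrary Lipschitz two-action population game, up to scale and a small error, in a game whose Beckmann objective is zero under every policy.

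Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 derives the threshold, and Section 5 compares it with the a priori bound. Section 6 works out an example, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Related work

### 2.1 Potential and near-potential games

Population potential games were developed by Sandholm (2001). Near-potential games (Candogan et al., 2013), Markov $\alpha$-potential games (Guo et al., 2023) and their mean-field counterparts (Guo et al., 2026) bound the equilibrium error by the failure of the potential property. Like the bound of Liu et al. (2026), these guarantees do not exclude better algorithms.

Our upper bound adapts the span estimates of Liu et al. Down-weighting late stages resembles planning with a reduced discount factor under model error (Jiang et al., 2015).

### 2.2 Complexity of equilibrium computation

Yardim et al. (2024) prove PPAD-completeness for finite-horizon mean-field games. Their hard instances have exogenous transitions and rewards that need not have a potential, so they give no threshold in the present setting. Deligkas et al. (2022) obtain an exact threshold for two-action polymatrix games through their Pure-Circuit problem.

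We reduce from Pure-Circuit and from the fixed-point query bounds of Hirsch et al. (1989) and Babichenko (2016). We also borrow two devices: small, fast oscillations that prescribe derivatives (Nash, 1954), and shifted grids (Hochbaum and Maass, 1985).

## 3 Preliminaries

### 3.1 Markov population game

Fix $T\ge2$ and rational numbers $\gamma,\theta\in(0,1]$ and $\eta>0$. A game has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $\mu_0$, a kernel $P(s'|s,a,x)$ and a stage potential $\phi(x)$. The rewards are $R(s,a,x)=\partial\phi(x)/\partial x(s,a)$. For $0\le t<T$, a policy $\pi$ induces

$$
x_t(s,a)=\mu_t(s)\pi_t(s,a),\qquad \mu_{t+1}(s')=\sum_{s,a}P(s'|s,a,x_t)\,x_t(s,a).
$$

Write $R_t,P_t$ for the reward vector and kernel at $x_t$, and $\Pi_t$ for averaging over actions with $\pi_t$. Then $Q_t=R_t+\gamma P_tV_{t+1}$, $V_t=\Pi_tQ_t$ and $V_T=0$. The span of a vector is its largest entry minus its smallest.

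**Assumption 1.** The functions $\phi$ and $P$ are $C^2$ on a neighborhood of the simplex of flows, and the rows of $P$ sum to one there. At every $x$ in the simplex:

- (a) $\operatorname{span}R(\cdot,\cdot,x)\le1$;
- (b) any two rows of $P$ are within total variation distance $\theta$;
- (c) $\sum_{s'}|\partial P(s'|s,a,x)/\partial x(\bar s,\bar a)|\le\eta$ for all $s,a,\bar s,\bar a$;
- (d) the second partial derivatives of $\phi$ and $P$ are bounded in absolute value by a given $L\ge1$.

Let $\mathcal G$ be the class of these games. Let $\mathcal G_\infty\subset\mathcal G$ be the subclass with $|\mathcal S|L_P\le\eta$, where $L_P$ is the largest absolute first partial derivative of $P$. The a priori bound is stated for $\mathcal G_\infty$, but its proof uses $|\mathcal S|L_P$ only through (c).

**Definition 1.** A policy is an *$\varepsilon$-equilibrium* if $Q_t(s,a)\ge\max_{a'}Q_t(s,a')-\varepsilon$ whenever $x_t(s,a)>0$.

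**Remark 1.** The support-restricted notion of Liu et al. takes the maximum over active actions only. Every deterministic policy has error zero in that sense, so computational questions require a stronger notion. Remark 2 returns to the support-restricted error.

### 3.2 Computational model

A query at $x$ returns $\phi$, $P$ and their gradients. For statements about running time, the game is given by a procedure that answers rational queries exactly in polynomial time. Implicit constants and polynomials may depend on $T,\gamma,\theta,\eta$ and the target accuracy.

We call accuracy $\varepsilon$ *hard* for a class if both of the following hold for its games with two actions and $L\le\operatorname{poly}(|\mathcal S|)$:

- Finding an $\varepsilon$-equilibrium is PPAD-hard.
- Every randomized algorithm that succeeds with probability $2/3$ on games with at most $n$ states needs $2^{\Omega(n)}$ queries.

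## 4 The approximation threshold

### 4.1 Weighted Beckmann objective

Put $\alpha_k=\theta^k$ and $\beta_k=(\theta+\eta)^k-\theta^k$. The number $\alpha_k$ bounds the effect of an action on the agent's own state $k$ stages later. The number $\beta_k$ bounds its effect on the other agents.

For weights $w\in(0,\infty)^T$, let $\Phi_w(\pi)=\sum_tw_t\gamma^t\phi(x_t)$, and define

$$
\varepsilon(w)=\max_{0\le t<T}\ \min_{d\ge0}\ \sum_{k=0}^{T-1-t}\gamma^k\Big(|1-dw_{t+k}|\,\alpha_k+dw_{t+k}\,\beta_k\Big),\qquad \varepsilon^*=\inf_w\varepsilon(w). \tag{2}
$$

For $w\equiv1$, the minimum is attained at $d=0$ or $d=1$. Hence $\varepsilon(1,\dots,1)=\varepsilon_{\rm pri}$.

**Theorem 1.** *For every fixed $\varepsilon>\varepsilon^*$, a deterministic algorithm finds an $\varepsilon$-equilibrium of any game in $\mathcal G$ with $O(|\mathcal S|^3L^3)$ queries, in time polynomial in the input size and $L$.*

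*Proof.* The algorithm is a local search on $\Phi_w$. See Appendix A. ∎

### 4.2 Matching lower bound

**Definition 2.** A *certificate of level $\varepsilon$* consists of a nonempty set $J$ of stages, masses $m_t>0$ for $t\in J$, and numbers $q_{t\tau}$ for $t\in J$ and $t\le\tau<T$, such that

$$
|q_{t\tau}|\le\alpha_{\tau-t},\qquad \sum_{\tau\ge t}\gamma^{\tau-t}q_{t\tau}\ge\varepsilon\qquad(t\in J), \tag{3}
$$

$$
\sum_{t\in J,\ t\le\tau}m_t\,(q_{t\tau}-\beta_{\tau-t})\le0\qquad(0\le\tau<T). \tag{4}
$$

**Lemma 1.** *A certificate of level $\varepsilon$ exists if and only if $\varepsilon\le\varepsilon^*$. It can be chosen rational when $\varepsilon$ is rational.*

*Proof.* By linear programming duality, the inner minimum in (2) equals

$$
\max\Big\{\sum_{\tau\ge t}\gamma^{\tau-t}q_{t\tau}\ :\ |q_{t\tau}|\le\alpha_{\tau-t},\ \ \sum_{\tau\ge t}\gamma^\tau w_\tau(q_{t\tau}-\beta_{\tau-t})\le0\Big\}.
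$$

For each $t$, take the vectors $(q_{t\tau}-\beta_{\tau-t})_{\tau\ge t}$ with $q_t$ satisfying (3), and pad them with zeros at $\tau<t$. Let $\mathcal K\subset\mathbb R^T$ be the convex hull of all these vectors.

By the display, $\varepsilon(w)<\varepsilon$ exactly when the linear functional with coefficients $\gamma^\tau w_\tau$ is positive on $\mathcal K$. By separation and compactness, such a $w>0$ exists exactly when $\mathcal K$ misses the nonpositive orthant. Points of $\mathcal K$ in that orthant correspond to certificates with $\sum m_t=1$. All the polytopes involved are rational when $\varepsilon$ is. ∎

**Theorem 2.** *Every fixed accuracy $0\le\varepsilon<\varepsilon^*$ is hard for the games in $\mathcal G$ with a concave stage potential.*

*Proof.* We represent each coordinate of a fixed-point problem by a team of binary decisions, one for each stage in $J$. Concave penalties compare the members' mixed actions, with a small offset in the direction in which the coordinate should move. Condition (4) keeps the rewards within unit span. Condition (3) gives the member furthest behind a large gain from moving forward. Appendix D gives the details, using the tools of Appendix C. ∎

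## 5 Connection to the a priori bound

### 5.1 Comparison of the bounds

Moving the minimum inside the sum gives the quantity

$$
\varepsilon_{\rm low}=\sum_{k=1}^{T-1}\gamma^k\min\{\alpha_k,\beta_k\}.
$$

**Proposition 1.** *We have $\varepsilon_{\rm low}\le\varepsilon^*\le3\varepsilon_{\rm low}$. If (1) holds, then $\varepsilon_{\rm low}=\varepsilon^*=\varepsilon_{\rm pri}$. Otherwise $\varepsilon^*<\varepsilon_{\rm pri}$.*

*Proof.* See Appendix B. ∎

### 5.2 The original sensitivity condition

The games in Theorem 2 concentrate the effect of a flow on a few states. In $\mathcal G_\infty$, an effect of size nearly $\eta$ must be spread over nearly all states, so all decisions must act through the same states. This restriction still leaves room for arbitrary interactions.

**Theorem 3.** *Fix $\delta>0$ and $K\ge1$. Let $E:[-1,1]^n\to[-1,1]^n$ be $K$-Lipschitz in the maximum norm. There is a game in $\mathcal G_\infty$ with actions $\{+,-\}$, $O(n)$ states and $L\le\operatorname{poly}(n)$ such that:*

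1. *$\phi(x_t)=0$ for every policy and every stage.*
2. *There are states $s_1,\dots,s_n$ of positive initial mass for which, with $u_i=\pi_0(s_i,+)-\pi_0(s_i,-)$, every policy satisfies*
$$
\big|Q_0(s_i,+)-Q_0(s_i,-)-\varepsilon_{\rm low}E_i(u)\big|\le\delta .
$$
3. *A query to the game can be answered in polynomial time using $\operatorname{poly}(n)$ evaluations of $E$.*

*Proof.* Small oscillations are added to the kernel at successively finer scales. See Appendix E. ∎

**Corollary 1.** *Every fixed accuracy $0\le\varepsilon<\varepsilon_{\rm low}$ is hard for $\mathcal G_\infty$. If (1) holds, $\varepsilon_{\rm pri}$ is therefore the exact threshold for $\mathcal G_\infty$. If (1) fails, the algorithm of Theorem 1 attains an error below $\varepsilon_{\rm pri}$.*

*Proof.* Apply Theorem 3 with $\delta<\varepsilon_{\rm low}-\varepsilon$. In an $\varepsilon$-equilibrium, $|E_i(u)|=1$ forces $u_i=E_i(u)$. Finding such a point is hard by Lemma 2 in Appendix C. The rest follows from Theorem 1 and Proposition 1. ∎

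**Remark 2.** In Theorem 3, every policy globally maximizes the Beckmann objective and is a KKT point. Taking $E\equiv(1,\dots,1)$ and $u=0$ gives two active actions whose Q-values differ by at least $\varepsilon_{\rm low}-\delta$. Under (1), Proposition 2 of Liu et al. is thus also sharp in its own support-restricted sense, even for global maximizers.

## 6 Numerical example

Let $T=3$, $\gamma=1$, $\theta=1/5$ and $\eta=1/10$. Then $\alpha=(1,\frac15,\frac1{25})$ and $\beta=(0,\frac1{10},\frac1{20})$, so $\varepsilon_{\rm low}=0.14$ and $\varepsilon_{\rm pri}=0.15$.

The weights $w=(1,1,\frac6{11})$, with $d=1/w_t$ at stage $t$, show that $\varepsilon^*\le\frac8{55}$. A certificate of the same level is

$$
J=\{0,1\},\quad (m_0,m_1)=(10,1),\quad (q_{00},q_{01},q_{02})=\big(0,\tfrac{29}{275},\tfrac1{25}\big),\quad (q_{11},q_{12})=\big(-\tfrac3{55},\tfrac15\big).
$$

Hence $\varepsilon^*=8/55\approx0.1455$, strictly between the two closed-form bounds. A certificate with a single stage has level at most $\varepsilon_{\rm low}$, so the construction of Theorem 2 needs decisions at two stages here.

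## 7 Conclusions

For smooth games with fixed parameters, the a priori bound of Liu et al. is the limit of efficient computation exactly when (1) holds. Under the $\ell_1$ sensitivity condition, reweighting the stages approaches that limit for all parameters.

Three questions remain open. For $\mathcal G_\infty$ outside (1), we locate the threshold only in $[\varepsilon_{\rm low},\varepsilon^*]$. Our hard games have steep, nonseparable rewards, so separable congestion costs may permit smaller errors. Finally, Definition 1 controls every occupied state, and population-averaged regret may have a different threshold.

## References

- Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM* 63(4).
- Beckmann, M., McGuire, C. B., and Winsten, C. B. (1956). *Studies in the Economics of Transportation*. Yale University Press.
- Candogan, O., Ozdaglar, A., and Parrilo, P. A. (2013). Dynamics in near-potential games. *Games and Economic Behavior* 82.
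- Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*. arXiv:2209.15149.
- Guo, X., Li, X., Maheshwari, C., Sastry, S., and Wu, M. (2023). Markov $\alpha$-potential games. arXiv:2305.12553.
- Guo, X., Wang, M., and Zhang, Y. (2026). Limit theory for $N$-player $\alpha$-potential games. arXiv:2606.09815.
- Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5.
- Hochbaum, D. S., and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1).
- Jiang, N., Kulesza, A., Singh, S., and Lewis, R. (2015). The dependence of effective planning horizon on model accuracy. *AAMAS*.
- Liu, X., Zhang, K., and Yao, R. (2026). Markov population potential game: An alternative framework for Markovian traffic assignment. arXiv:2611.15482.
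- Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.
- Sandholm, W. H. (2001). Potential games with continuous player sets. *Journal of Economic Theory* 97.
- Yardim, B., Goldman, A., and He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*. arXiv:2402.05757.

# Appendix

## A Proof of Theorem 1

Choose rational $w>0$, $d_t\ge0$ and $\delta>0$ so that $e_t+(d_t+1)\delta\le\varepsilon$ for all $t$, where $e_t$ is the sum in (2) at $d=d_t$.

**Gradient and error.** The Jacobian of $x_t\mapsto\mu_{t+1}$, with rows indexed by $(s,a)$, is $P_t+D_t$, where

$$
D_t(s'|s,a)=\sum_{\bar s,\bar a}x_t(\bar s,\bar a)\,\frac{\partial P(s'|\bar s,\bar a,x_t)}{\partial x(s,a)} .
$$

The chain rule gives $\partial\Phi_w/\partial\pi_t(s,a)=\gamma^t\mu_t(s)\tilde Q_t(s,a)$, with

$$
\tilde Q_{T-1}=w_{T-1}R_{T-1},\qquad \tilde Q_t=w_tR_t+\gamma(P_t+D_t)\Pi_{t+1}\tilde Q_{t+1}.
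$$

If the entries of $p$ sum to zero, then $|\langle p,v\rangle|\le\frac12\|p\|_1\operatorname{span}v$. Each row of $D_t$ sums to zero and has $\ell_1$ norm at most $\eta$. Hence $P_t$, $D_t$ and $\Pi_t$ multiply spans by at most $\theta$, $\eta$ and $1$, respectively.

Expanding the recursions gives

$$
Q_t=\sum_k\gamma^kM_kR_{t+k},\qquad \tilde Q_t=\sum_k\gamma^kw_{t+k}(M_k+M_k')R_{t+k}.
$$

Here $M_k=P_t\Pi_{t+1}\cdots P_{t+k-1}\Pi_{t+k}$, and $M'_k$ collects the products with at least one factor $D$. These operators multiply spans by at most $\alpha_k$ and $\beta_k$. Therefore, for every policy,

$$
\operatorname{span}(Q_t-d_t\tilde Q_t)\le e_t. \tag{5}
$$

**Positive masses.** Mix $\mu_0$ and every row of $P$ with the uniform distribution, using weight $\omega$. Assumption 1 is preserved, and every state now has mass at least $\omega/|\mathcal S|$.

The map $x_t\mapsto\mu_{t+1}$ is $(1+\eta)$-Lipschitz in $\ell_1$. Under a fixed policy, the flows therefore change by $O(\omega)$. Since $\operatorname{span}V_t\le T$, backward induction shows that the Q-values change by $O(L\omega)$. Choose $\omega=\Theta(1/L)$ so that this change is at most $\delta/2$, and work in the modified game.

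**Local search.** Start from a deterministic policy, and fix an integer $N$. Whenever $\pi_t(s,a)>0$ and $\tilde Q_t(s,a')>\tilde Q_t(s,a)+\delta$, move probability $1/N$ from $a$ to $a'$. All probabilities remain multiples of $1/N$.

The derivative of $\Phi_w$ in the direction of such a move is initially $\Omega(1/(|\mathcal S|L))$. Along the move, $x_t$ is affine and every later flow has velocity $O(1)$ in $\ell_1$. The second derivative of the population map in a direction $v$ has $\ell_1$ norm at most $(2\eta+|\mathcal S|L)\|v\|_1^2$. The flows thus have accelerations of norm $O(|\mathcal S|L)$, whose entries sum to zero. By (a) and (d), the second derivative of $\Phi_w$ along the move is $O(|\mathcal S|L)$.

For a suitable $N=\Theta(|\mathcal S|^2L^2)$, each move therefore gains $\Omega(|\mathcal S|^{-3}L^{-3})$. By (a), $\phi$ varies by at most $1$ on the simplex. The search stops after $O(|\mathcal S|^3L^3)$ moves, each using $T$ queries. All numbers have polynomial length, because $T$ is fixed and the policy stays on a grid.

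At termination, (5) gives $Q_t(s,a')-Q_t(s,a)\le e_t+d_t\delta$ whenever $\pi_t(s,a)>0$. Returning to the original game adds at most $\delta$. ∎

## B Proof of Proposition 1

Let $A=\sum_{k=1}^{T-1}\gamma^k\alpha_k$ and $B=\sum_{k=1}^{T-1}\gamma^k\beta_k$, so that $\varepsilon_{\rm pri}=\min\{1+A,B\}$.

For $c\ge0$ we have $|1-c|\alpha_k+c\beta_k\ge\min\{\alpha_k,\beta_k\}$. Applying this at $t=0$ gives $\varepsilon^*\ge\varepsilon_{\rm low}$. Equal weights give $\varepsilon^*\le B$. Taking $w_t=c^t$ and $d=c^{-t}$ and letting $c\to0$ gives $\varepsilon^*\le A$.

The ratio $\beta_k/\alpha_k=(1+\eta/\theta)^k-1$ increases with $k$. Under (1) it is at most $1$ for all $k<T$. Then $\varepsilon_{\rm low}=B$, and the three bounds coincide.

If (1) fails, take $w=(1,\dots,1,1-c)$ and $d=1$. The sum for $t=0$ is $B-c\gamma^{T-1}(\beta_{T-1}-\alpha_{T-1})<B$. The sums for $t\ge1$ are below $B$ at $c=0$, and remain so for small $c>0$. Thus $\varepsilon^*<B$. Since also $\varepsilon^*\le A$, we get $\varepsilon^*<\varepsilon_{\rm pri}$.

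For the factor three, draw $k\in\{1,\dots,T-1\}$ with probability $\gamma^k\alpha_k/A$. This truncated geometric law satisfies $\Pr(k>i+j)\le\Pr(k>i)\Pr(k>j)$ for integers $i,j\ge0$. Taking floors extends the inequality to real $i,j\ge0$.

Consequently $G(v)=\Pr((1+\eta/\theta)^k>v)$ satisfies $G(2v)\le G(2)G(v)$ for $v\ge1$. Moreover, $B/A=\int_1^\infty G$ and $\varepsilon_{\rm low}/A=\int_1^2G\ge G(2)$. Hence

$$
\frac{B-\varepsilon_{\rm low}}A=2\int_1^\infty G(2v)\,dv\le\frac{2\varepsilon_{\rm low}B}{A^2}.
$$

This says $1/\varepsilon_{\rm low}\le1/B+2/A$, so $\varepsilon^*\le\min\{A,B\}\le3\varepsilon_{\rm low}$. ∎

## C Tools for the constructions

### C.1 A hard problem

**Lemma 2.** *There is a constant $K$ for which the following problem is PPAD-hard and has randomized query complexity $2^{\Omega(n)}$. Given $E:[-1,1]^n\to[-1,1]^n$ that is $K$-Lipschitz in the maximum norm, find $u$ such that $u_i=E_i(u)$ whenever $|E_i(u)|=1$.*

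*Proof.* Pure-Circuit is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). It asks for values in $\{0,1,\bot\}$ on $n$ nodes, each the output of exactly one gate. There are two kinds of gate:

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must copy an input in $\{0,1\}$.

Read $u_i=-1$ as $0$, $u_i=1$ as $1$, and other values as $\bot$. For a NOR gate with inputs $i,j$, let the output coordinate of $E$ be $-\max\{u_i,u_j\}$. For a PURIFY gate with input $i$, use $\min\{1,2u_i+1\}$ and $\max\{-1,2u_i-1\}$. Every solution $u$ then satisfies all gates.

For queries, we use the bound of Hirsch et al. (1989), extended to randomized algorithms by Babichenko (2016). There are constants $K_0,\epsilon_0>0$ such that finding $u$ with $\|g(u)-u\|_\infty\le\epsilon_0$, for a $K_0$-Lipschitz self-map $g$ of the $n$-dimensional cube, needs $2^{\Omega(n)}$ queries.

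Let $E$ be $(g(u)-u)/\epsilon_0$, clipped to the cube. Then $E_i(u)=1$ implies $u_i<1$, and $E_i(u)=-1$ implies $u_i>-1$. Every solution therefore has $\|g(u)-u\|_\infty<\epsilon_0$. ∎

### C.2 Shifted grids

Extend $E$ to $\mathbb R^n$ by clipping its argument. Call a function *tame* if it has these three properties:

- It is $C^2$.
- Its first and second derivatives are bounded by $\operatorname{poly}(n)$.
- It and its gradient can be evaluated in polynomial time using $\operatorname{poly}(n)$ evaluations of $E$.

Tameness survives a bounded number of compositions, polynomial-size sums, and products of bounded functions. All splines and scale parameters below are rational. Fix a bounded $C^2$ spline $\operatorname{sat}$ that is the identity on $[-1,1]$ and satisfies $|\operatorname{sat}'|\le1$.

Let $0<\delta\le1/4$ and $N_1=\lceil n/\delta\rceil$. Take a tame $1$-periodic spline $\chi:\mathbb R\to[0,1]$ that is $0$ within distance $1/(8N_1)$ of $\mathbb Z$ and $1$ at distance at least $1/(4N_1)$ from $\mathbb Z$.

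For a mesh $\lambda$ and $1\le\ell\le N_1$, consider the grid with walls $u_i\in\lambda(\mathbb Z+\ell/N_1)$. Let $c_\ell(u)$ be the center of the half-open cell containing $u$, and put

$$
\chi_\ell(u)=\prod_i\chi(u_i/\lambda-\ell/N_1).
$$

The function $\chi_\ell$ vanishes near the walls, so multiplying by it removes the discontinuities of $c_\ell$. Each coordinate of $u$ is within $\lambda/(4N_1)$ of the walls of at most one grid. Thus, for every $u$,

$$
\chi_\ell(u)=1\quad\text{for at least }(1-\delta)N_1\text{ indices }\ell. \tag{6}
$$

With a constant mesh $\lambda\le\delta/K$, the function $\bar E(u)=N_1^{-1}\sum_\ell\chi_\ell(u)E(c_\ell(u))$ is tame. It takes values in $[-1,1]^n$ and satisfies $\|\bar E-E\|_\infty\le2\delta$.

### C.3 Register games

Fix rational $\vartheta\in[\theta/2,\theta)$ and $\kappa\in[\eta/2,\eta)$. **From here on, $\alpha_k$ and $\beta_k$ are computed from $(\vartheta,\kappa)$.**

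The actions are $+$ and $-$. The states are grouped into $O(n)$ *registers* of two kinds.

- A *decision register* $r$ is a single state with a constant weight $m_r>0$. The sign of a state-action pair in it is the action.
- A *memory register* $r$ is a pair of states $(r,+),(r,-)$. The sign of a state-action pair in it is the sign of the state.

Every register has a successor $\operatorname{nx}(r)$, which is a memory register. One memory register, the *clock*, is the successor of itself and of no other register. Unspecified successors are an otherwise unused sink register.

For a scale $\iota>0$, the *signal* $y_r(x)$ is $1/\iota$ times the signed sum of the flows in $r$. Let $\nu$ be the measure of total mass $1-\vartheta$ that gives $\iota m_r$ to each decision state and spreads the rest evenly over the memory states.

Take a tame function $\psi(y)$, and a bounded tame function $f_r(y)$ for each memory register. Unspecified $f_r$ are zero. Write $\mathbf 1_s$ for the point mass at $s$. For a pair $(s,a)$ with register $r$ and sign $\xi$, set

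$$
P(\cdot|s,a,x)=\vartheta\mathbf 1_{(\operatorname{nx}(r),\xi)}+\nu+\frac\iota2\sum_{r'}f_{r'}(y)\big(\mathbf 1_{(r',+)}-\mathbf 1_{(r',-)}\big).
$$

Finally, let $\phi(x)=\frac\iota2\psi(y(x))$ and $\mu_0=\nu+\vartheta\mathbf 1_{(\mathrm{clock},+)}$.

**Lemma 3.** *Suppose $|f_r|\le\operatorname{poly}(n)$. For sufficiently small $\iota=1/\operatorname{poly}(n)$, this defines a game satisfying (b) and (d) with $L\le\operatorname{poly}(n)$. It satisfies (a) if $\|\nabla\psi\|_\infty\le1$, and (c) if $\sum_{r'}|\partial_rf_{r'}|\le\eta$ for all $r$. Also $L_P\le\frac12\sup|\partial_rf_{r'}|$.*

*Each decision state has mass $\iota m_r$ at every stage. With $y_t=y(x_t)$, memory registers $r'$ and decision registers $r$ satisfy*

$$
y_{t+1,r'}=\vartheta\sum_{\operatorname{nx}(r'')=r'}y_{t,r''}+f_{r'}(y_t), \tag{7}
$$

$$
Q_t(r,+)-Q_t(r,-)=\sum_{k=0}^{T-1-t}(\gamma\vartheta)^k\,\partial_{\operatorname{nx}^k(r)}\psi(y_{t+k}). \tag{8}
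$$

*Proof.* The rows sum to one, and for small $\iota$ the measure $\nu$ dominates the last term of $P$. Rows differ only in their first term, which has mass $\vartheta$.

The reward at a pair with register $r$ and sign $\xi$ is $\frac\xi2\partial_r\psi$. Differentiating with respect to a flow in $r$ gives $\pm\frac12\partial_rf_{r'}$ for each of the two states of $r'$. Second derivatives gain a factor at most $1/\iota$. This proves the bounds.

Decision states receive mass only from $\nu$. Summing the rows of $P$ against $x_t$ gives (7).

For (8), two pairs of opposite sign in a register $r$ differ in reward by $\partial_r\psi$. Their rows differ by $\vartheta(\mathbf 1_{(\operatorname{nx}(r),+)}-\mathbf 1_{(\operatorname{nx}(r),-)})$. Both actions have the same Q-value at a memory state, so backward induction gives (8). ∎

## D Proof of Theorem 2

If no $\alpha_k$ or $\beta_k$ shrinks by more than a given factor, then neither does the value of (2). We can therefore choose $(\vartheta,\kappa)$ so close to $(\theta,\eta)$ that their threshold still exceeds $\varepsilon$. Lemma 1 gives a rational certificate for $(\vartheta,\kappa)$ of some level $\varepsilon'>\varepsilon$.

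Scale its masses so that $m_t(\alpha_k+\beta_k)\le1$ for all $k<T$, and let $t_0=\min J$. By (4), $q_{t_0t_0}\le0$. Let $E$ be an instance of Lemma 2, and form $\bar E$ with $\delta=1/4$.

**Transitions.** For $i\le n$, $t\in J$ and $\tau<T$, create the following registers:

- a decision register $h^i_{tt}$ of weight $m_t$;
- memory registers $h^i_{t\tau}$ and $z^i_{t\tau}$ for $\tau>t$;
- memory registers $e^i_\tau$ for $\tau>t_0$.

The successor map increases $\tau$ by one. We use the name of a register for its signal, with $z^i_{tt}=0$. For a small $\rho=1/\operatorname{poly}(n)$, put

$$
f_{z^i_{t,\tau+1}}=\kappa\operatorname{sat}(h^i_{t\tau}+z^i_{t\tau}),\qquad f_{e^i_{t_0+1}}=\rho\,\bar E_i\big((h^j_{t_0t_0}/m_{t_0})_{j\le n}\big).
$$

Every sum $\sum_{r'}|\partial_rf_{r'}|$ is at most $\kappa+\rho\operatorname{poly}(n)\le\eta$, so (c) holds.

Let $u^i_t=\pi_t(h^i_{tt},+)-\pi_t(h^i_{tt},-)$. We have $\beta_{k+1}=\vartheta\beta_k+\kappa(\alpha_k+\beta_k)$. Induction with (7) therefore shows that, at stage $\tau$,

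$$
h^i_{t\tau}=m_t\alpha_{\tau-t}u^i_t,\qquad z^i_{t\tau}=m_t\beta_{\tau-t}u^i_t,\qquad e^i_\tau=\rho\,\vartheta^{\tau-t_0-1}\bar E_i(u_{t_0}). \tag{9}
$$

The contents of these registers at other stages will not matter.

**Potential.** Let $q^\pm=\max\{\pm q,0\}$. Sums over $t$ range over $t\in J$ with $t\le\tau$. For $\tau>t_0$, define

$$
C_\tau=\sum_tm_t(\beta_{\tau-t}+q^-_{t\tau})>0,\qquad \bar u^i_\tau=\frac1{C_\tau}\sum_t\Big(z^i_{t\tau}+\frac{q^-_{t\tau}}{\alpha_{\tau-t}}h^i_{t\tau}\Big).
$$

By (9), at stage $\tau$ the linear function $\bar u^i_\tau$ is a convex combination of the $u^i_t$. Condition (4) says that $\sum_tm_tq^+_{t\tau}\le C_\tau$.

Let $H$ be a convex $C^2$ spline with $H'(v)=\operatorname{sign}v$ for $|v|\ge1/2$. Set

$$
\psi=-\sum_i\sum_{\tau>t_0}\sum_tm_tq^+_{t\tau}\,\rho^2\,H\!\left(\frac1{\rho^2}\Big(\bar u^i_\tau-\frac{h^i_{t\tau}}{m_t\alpha_{\tau-t}}\Big)+\frac{e^i_\tau}{\rho\,\vartheta^{\tau-t_0-1}}\right).
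$$

The arguments of $H$ are linear in the signals, so $\phi$ is concave.

Let $\sigma^i_{t\tau}\in[-1,1]$ be the value of $H'$ in the corresponding term. Then $\bar\sigma^i_\tau=C_\tau^{-1}\sum_tm_tq^+_{t\tau}\sigma^i_{t\tau}$ also lies in $[-1,1]$. For $\tau>t_0$,

$$
\frac{\partial\psi}{\partial h^i_{t\tau}}=\frac{q^+_{t\tau}\sigma^i_{t\tau}-q^-_{t\tau}\bar\sigma^i_\tau}{\alpha_{\tau-t}},\qquad \frac{\partial\psi}{\partial z^i_{t\tau}}=-\bar\sigma^i_\tau,\qquad \frac{\partial\psi}{\partial e^i_\tau}=O(\rho). \tag{10}
$$

All other partial derivatives vanish. By (3), $\|\nabla\psi\|_\infty\le1$ everywhere when $\rho$ is small. The game is therefore in $\mathcal G$.

**Decoding.** Take an $\varepsilon$-equilibrium, and suppose that $E_i(u_{t_0})=1$. Then $\bar E_i(u_{t_0})\ge1/2$. Choose $t\in J$ with the smallest $u^i_t$.

At every stage $\tau\ge t$ with $\tau>t_0$, we have $\bar u^i_\tau\ge u^i_t$. By (9), the argument of $H$ in the term $(i,t,\tau)$ is then at least $1/2$, so $\sigma^i_{t\tau}=1$. Equations (8) and (10), together with $q_{t_0t_0}\le0$, give

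$$
Q_t(h^i_{tt},+)-Q_t(h^i_{tt},-)\ \ge\ \sum_{\tau\ge t}\gamma^{\tau-t}q_{t\tau}\ \ge\ \varepsilon'>\varepsilon .
$$

This state has positive mass, so $u^i_t=1$. By the choice of $t$, also $u^i_{t_0}=1$.

If $E_i(u_{t_0})=-1$, the same argument with the largest $u^i_t$ gives $u^i_{t_0}=-1$. Thus $u_{t_0}$ solves the problem of Lemma 2.

The game has $O(n)$ states and $L\le\operatorname{poly}(n)$. Each query costs polynomial time and $\operatorname{poly}(n)$ evaluations of $E$. Both hardness claims follow. ∎

## E Proof of Theorem 3

It suffices to obtain error $O(\delta)$ for small rational $\delta$, with an implicit constant depending only on $T,\theta,\eta$. Choose $(\vartheta,\kappa)$ so that $\sum_{k=1}^{T-1}\gamma^k\min\{\alpha_k,\beta_k\}$ is within $\delta$ of $\varepsilon_{\rm low}$. Let $N_2=\lceil1/\delta\rceil$ and $N=N_1N_2$.

### E.1 Transitions

We construct tame maps

$$
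Y_t:\mathbb R^n\to\mathbb R^{n+tN},\qquad F_t:\mathbb R^n\to[-1,1]^{n+tN},\qquad f^t:\mathbb R^{n+tN}\to\mathbb R^N .
$$

The vector $Y_t(u)$ will list the relevant signals at stage $t$. Start with $Y_0(u)=u$ and $F_0=\bar E$, and let $Y_{t+1}=(\vartheta Y_t,\ f^t\circ Y_t)$. We require, everywhere,

$$
|f^t_j|\le\kappa/N,\qquad |\partial_rf^t_j|\le\kappa/N, \tag{11}
$$

$$
\langle F_t(u),\partial_iY_t(u)\rangle=(\vartheta+\kappa)^t\bar E_i(u)+O(\delta). \tag{12}
$$

By induction, (11) at the earlier stages implies

$$
\|\partial_iY_t\|_1\le(\vartheta+\kappa)^t. \tag{13}
$$

The first $n$ coordinates of $Y_t(u)$ are $\alpha_tu$. For $y\in\mathbb R^{n+tN}$, we accordingly write $u(y)=(y_1,\dots,y_n)/\alpha_t$.

Property (12) holds at $t=0$. Suppose that $Y_t$ and $F_t$ have been built. Choose an inverse-polynomial mesh so that $\|F_t(c_\ell(u))-F_t(u)\|_\infty\le\delta$ for all $\ell,u$. Then choose an inverse-polynomial $\rho\le1$ with $\rho\|\nabla_y\chi_\ell(u(y))\|_\infty\le\delta$.

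Let $Z$ be a triangle wave with rounded corners. Precisely, $Z$ is a $1$-periodic $C^3$ spline with $|Z|\le1$ and $|Z'|\le1-\delta$. In each period, $|Z'|=1-\delta$ outside two intervals of length less than $1/N_2$.

For $j=(\ell,p)$ with $1\le\ell\le N_1$ and $1\le p\le N_2$, define

$$
\begin{aligned}
v_j(y)&=\big\langle F_t(c_\ell(u(y))),\,y\big\rangle/\rho+p/N_2,\\
g_j(y)&=\rho\,\chi_\ell(u(y))\,Z(v_j(y)),\\
\sigma_j(u)&=\chi_\ell(u)\,Z'\big(v_j(Y_t(u))\big).
\end{aligned}
$$

The functions $g_j$ and $\sigma_j$ are tame. Since $c_\ell$ is constant on each cell,

$$
\nabla g_j=\chi_\ell\,Z'(v_j)\,F_t(c_\ell)+\rho\,Z(v_j)\,\nabla_y\chi_\ell .
$$

Thus $\|\nabla g_j\|_\infty\le1$, and $f^t=(\kappa/N)g$ satisfies (11).

At $y=Y_t(u)$, the same formula gives $\|\nabla g_j-\sigma_j(u)F_t(u)\|_\infty\le2\delta$. With (13), this yields

$$
\partial_i(g_j\circ Y_t)=\sigma_j\,\langle F_t,\partial_iY_t\rangle+O(\delta).
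$$

For each $\ell$, at most two of the $N_2$ phases $p$ fall in a rounded corner. Together with (6), this gives $N^{-1}\sum_j\sigma_j^2=1-O(\delta)$. Setting $F_{t+1}=(F_t,\sigma)$, we obtain

$$
\langle F_{t+1},\partial_iY_{t+1}\rangle=\vartheta\langle F_t,\partial_iY_t\rangle+\frac\kappa N\sum_j\sigma_j\,\partial_i(g_j\circ Y_t)=(\vartheta+\kappa)\langle F_t,\partial_iY_t\rangle+O(\delta).
$$

This proves (12) at $t+1$. Tameness is preserved because there are fewer than $T$ steps.

### E.2 Potential

Let $\psi^0=0$. For $t\ge1$, put $b_t=\min\{1,\alpha_t/(\beta_t+\delta)\}$ and

$$
\psi^t(y)=b_t\sum_{r>n}F_{t,r}(u(y))\ \rho'\operatorname{sat}\!\Big(\frac{Y_{t,r}(u(y))-y_r}{\rho'}\Big).
$$

Choose $\rho'=1/\operatorname{poly}(n)$ so small that $|\psi^t|\le1$ and $\rho'\|\operatorname{sat}\|_\infty\sum_{r>n}|\partial_iF_{t,r}|\le\delta$ everywhere.

For $r>n$ we have $|\partial_r\psi^t|\le b_t\le1$. For $i\le n$, (13) gives $\sum_{r>n}|\partial_iY_{t,r}|\le\beta_t$, so

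$$
\alpha_t|\partial_i\psi^t|\le b_t(\beta_t+\delta)\le\alpha_t .
$$

Hence $\|\nabla\psi^t\|_\infty\le1$ everywhere.

At $y=Y_t(u)$, every argument of $\operatorname{sat}$ is zero. Using (12), we find at such points

$$
\psi^t=0,\qquad \alpha_t\,\partial_i\psi^t=b_t\big(\langle F_t,\partial_iY_t\rangle-\alpha_t\bar E_i\big)=\min\{\alpha_t,\beta_t\}\,\bar E_i(u)+O(\delta). \tag{14}
$$

### E.3 Assembling the game

Let $M$ be a large constant. Create the following registers:

- decision registers $s_i=h^i_0$ of weight $1$, followed by memory registers $h^i_1\to\dots\to h^i_{T-1}$;
- for each $j\le N$, a block of $M$ memory registers, all leading into one chain $z^j_2\to\dots\to z^j_{T-1}$ (or into the sink if $T=2$).

Write $z^j_1$ for the sum of the signals in block $j$, and put $\Lambda_ty=(h_t,z_t,z_{t-1},\dots,z_1)\in\mathbb R^{n+tN}$. Each register enters at most one coordinate of $\Lambda_ty$, with coefficient one.

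At stage $t$, the clock satisfies $\iota y_{\rm clock}=\vartheta^{t+1}$. Take $C^2$ splines $\zeta_t:\mathbb R\to[0,1]$ with disjoint compact supports, equal to $1$ near $\vartheta^{t+1}$. For every register $r$ in block $j$, set

$$
f_r(y)=\frac1M\sum_{t\le T-2}\zeta_t(\iota y_{\rm clock})\,f^t_j(\Lambda_ty),\qquad\text{and let}\qquad \psi(y)=\sum_{t\le T-1}\zeta_t(\iota y_{\rm clock})\,\psi^t(\Lambda_ty).
$$

Choose $\iota$ as in Lemma 3, and small enough that $\iota|\zeta_t'|\le1$. Then $\|\nabla\psi\|_\infty\le1$. By (11), every partial derivative of every $f_r$ is at most $\kappa/(NM)$ in absolute value.

Since $n\le N$, there are at most $2N(M+2T+2)$ states. Lemma 3 gives

$$
|\mathcal S|L_P\le\kappa\Big(1+\frac{2T+2}M\Big)\le\eta
$$

for large $M$. The game is therefore in $\mathcal G_\infty$ and has $O(n)$ states.

By (7) and induction, $\Lambda_ty_t=Y_t(u)$ under every policy. The first identity in (14) gives $\phi(x_t)=0$. The second, together with (8), gives

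$$
Q_0(s_i,+)-Q_0(s_i,-)=\sum_{t=1}^{T-1}\gamma^t\min\{\alpha_t,\beta_t\}\,\bar E_i(u)+O(\delta)=\varepsilon_{\rm low}E_i(u)+O(\delta).
$$

The bound on $L$ and the cost of a query follow from tameness. ∎
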